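# Worst-case Lebesgue constants for the weak greedy algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider bases with quasi-greedy constant at most $K$ whose democracy functions lie between $\psi$ and $3\varphi$, for given normalized concave functions $\psi\le\varphi$. For $K\ge130$ we determine, up to absolute factors, the largest possible Lebesgue constant of the weak thresholding greedy algorithm, for every order $n$ and every weakness parameter $t$. If $\psi(s)=\varphi(s)=s^{1/p}$, $1\le p<\infty$, and $n\ge K$, its order is $K^{1+1/p}(t^{-1}+p^{-1}\log(n/K))$. We solve the same problem for the Chebyshevian and residual Lebesgue constants. We also show that the factor $K^3$ in the estimate of Dilworth, Kutzarova and Oikhberg can be replaced by $K^2$, and by no smaller power.

**Keywords** Weak greedy algorithm · Quasi-greedy constant · Democracy function · Lebesgue constant

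**Mathematics Subject Classification** Primary 46B15; Secondary 41A65

## 1 Introduction

This note determines how badly weak greedy approximation can perform when the quasi-greedy constant and the democracy functions of a basis obey prescribed bounds.

A *basis* will mean a seminormalized Markushevich basis $(e_i,e_i^*)_{i\in\mathbb N}$ of a Banach space $X$. Thus the system is biorthogonal and bounded, the $e_i$ span a dense subspace, and the $e_i^*$ separate points. For $x\in X$ and finite $A\subset\mathbb N$, write $x_i=e_i^*(x)$, $P_Ax=\sum_{i\in A}x_ie_i$, and $\mathbf 1_A=\sum_{i\in A}e_i$. The symbols $\prec$, $\succ$, $\sim$ denote inequalities and equivalence up to positive *absolute* constants.

Let $0<t\le1$. A finite set $A$ is *$t$-greedy* for $x$ if $|x_i|\ge t|x_j|$ whenever $i\in A$ and $j\notin A$. For $t=1$ it is called *greedy*. Put
$$\sigma_n(x)=\inf_{|\operatorname{supp}z|\le n}\|x-z\|,\qquad \hat\sigma_n(x)=\|x-P_{[1,n]}x\|.$$
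The *Lebesgue constant*, the *Chebyshevian Lebesgue constant* and the *residual Lebesgue constant* are the least numbers such that
$$\begin{aligned}\|x-P_Ax\|&\le\mathbf L(n,t)\,\sigma_n(x),\\ \min_{\operatorname{supp}z\subset A}\|x-z\|&\le\mathbf L_{\rm ch}(n,t)\,\sigma_n(x),\\ \|x-P_Ax\|&\le\mathbf L_{\rm re}(n,t)\,\hat\sigma_n(x)\end{aligned}$$
for every $x$ and every $t$-greedy set $A$ for $x$ with $|A|=n$.

Let $\mathbf g(n)$ be the least constant such that $\|P_Gx\|\le\mathbf g(n)\|x\|$ whenever $G$ is greedy for $x$ and $|G|\le n$. The basis is *$K$-quasi-greedy* if $\sup_n\mathbf g(n)\le K$. We need the unconditionality parameters $\mathbf k(n)=\sup_{|A|\le n}\|P_A\|$ and $\mathbf k_c(n)=\sup_{|A|\le n}\|I-P_A\|$, and the democracy parameter
$$\boldsymbol\mu(n)=\sup_{1\le|A|=|B|\le n}\frac{\|\mathbf 1_A\|}{\|\mathbf 1_B\|}.$$
Requiring $A\cap B=\emptyset$ in this supremum gives $\boldsymbol\mu_d(n)$. Requiring $\max A\le n<\min B$ gives the conservative parameter $\mathbf c(n)$.

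We shall also compare sets of different sizes. Let
$$\Phi(A)=\max_{|b_i|\le1}\Big\|\sum_{i\in A}b_ie_i\Big\|,$$
and for $K\ge1$ define the *dilated democracy parameter*
$$\mathbf d(n,K)=\sup\Big\{\frac{\Phi(E)}{\Phi(D)}:\ D\cap E=\emptyset,\ 1\le|D|\le n,\ |E|\le\min\{n,\lceil K\rceil|D|\}\Big\}.$$

Estimates of $\mathbf L(n,1)$ by unconditionality and democracy originate with Konyagin and Temlyakov [13]. For $K$-quasi-greedy bases, Garrigós, Hernández and Oikhberg [11] showed that $\mathbf L(n,1)$ is comparable to $\mathbf k(n)+\boldsymbol\mu(n)$, with constants depending on $K$. Dilworth, Kutzarova and Oikhberg [10, Theorem 3.1] proved
$$\mathbf L(n,t)\le1+2\mathbf k(n)+8t^{-1}K^3\boldsymbol\mu_d(n),\tag{1.1}$$
and gave bounds for $\mathbf L_{\rm ch}$ and $\mathbf L_{\rm re}$ which are also cubic in $K$. Berná, Blasco and Garrigós [6, Corollary 1.7] obtained $\mathbf L(n,1)\le\mathbf k_c(2n)+8K^2\boldsymbol\mu(n)$. By [7, Theorem 1.2],
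$$\mathbf L_{\rm ch}(n,t)\prec t^{-1}\min\{K\tilde{\boldsymbol\mu}(n),K^2\tilde{\boldsymbol\mu}_d(n)\},$$
where the tilde indicates that arbitrary signs are allowed in the democracy parameters. One has $\tilde{\boldsymbol\mu}(n)\prec K\boldsymbol\mu(n)$ by [6, Lemma 3.4]. When $\boldsymbol\mu(n)\sim1$, these results therefore give the factor $K^2$, whatever the growth of $\|\mathbf 1_A\|$.

In another direction, Albiac, Ansorena and Berná [2] proved that $\mathbf L(n,1)$ is equivalent to the maximum of $\mathbf k(n)$ and a *squeeze symmetry parameter*; see [5] for related algorithms. Both parameters are suprema over all vectors of $X$. This equivalence does not say how large they can be for given $K$ and given democracy functions.

Section 2 contains the lemmas behind our upper bounds. In Sect. 3 we replace $8K^3\boldsymbol\mu_d(n)$ in (1.1) by
$$\Lambda(n,K)=\min\{8K^2\boldsymbol\mu_d(n),\ 24K\mathbf d(n,K)\},\tag{1.2}$$
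assuming only that $\mathbf g(2n)\le K$. The main result is Theorem 3.2. For $K\ge130$ and normalized concave $\psi\le\varphi$, it gives the exact order of the largest $\mathbf L(n,t)$ among $K$-quasi-greedy bases with $\psi(|A|)\le\|\mathbf 1_A\|\le3\varphi(|A|)$. It follows that the exponent $2$ is optimal in general (Corollary 3.8), while for $\|\mathbf 1_A\|\sim|A|^{1/p}$ the correct exponent is $1+1/p$ (Corollary 3.7). Sections 4 and 5 treat $\mathbf L_{\rm ch}$ and $\mathbf L_{\rm re}$. Scalars are real except in the Appendix.

**Remark 1.1** The first entry of (1.2) needs only a small adjustment of the arguments in [6,10]. The main contributions are the second entry, the worst-case formulas, and the extremal bases. Slicing coefficients into layers of relative width about $1/K$, and absorbing the resulting error, is a device used in [3] to bound truncation operators. Related perturbation arguments appear in [1,4]. Treating sums and differences of paired coordinates differently is a familiar source of conditional bases; see [12].

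## 2 Preliminary results

The set function $\Phi$ is monotone and subadditive. Its defining maximum is attained at a choice of signs, so
$$\|\mathbf 1_A\|\le\Phi(A)\le2\max_{B\subset A}\|\mathbf 1_B\|.\tag{2.1}$$
Comparing subsets of equal size, we obtain
$$\Phi(E)\le2\boldsymbol\mu_d(n)\Phi(D)\qquad\text{if } D\cap E=\emptyset,\ |E|\le|D|\le n.\tag{2.2}$$
In particular $\mathbf d(n,K)\le2\lceil K\rceil\boldsymbol\mu_d(n)$, so the second entry of (1.2) never exceeds an absolute multiple of the first.

In the next three lemmas, $G$ is a greedy set for $y\in X$ with $\mathbf g(|G|)\le K$, and $\varepsilon_i=\operatorname{sign}y_i$. The first lemma is known [6,8,9]. We recall the argument of [6].

**Lemma 2.1** *Let $M>0$.*

1. *If $|y_i|\ge M$ on $G$, then $M\Phi(G)\le4K^2\|y\|$.*
2. *If $G=\{i:|y_i|>M\}$, then the truncation $\mathbf F_M(y)=y-\sum_{i\in G}(|y_i|-M)\varepsilon_ie_i$ has norm at most $(1+K)\|y\|$.*

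*Proof* We may suppose that $G\neq\emptyset$ and, in (1), that $M=\min_G|y_i|$. In both cases $G_s=\{i:|y_i|>M/s\}$ is a greedy subset of $G$ for $0<s\le1$. Part (2) follows from $\mathbf F_M(y)=\int_0^1(y-P_{G_s}y)\,ds$. In (1), the vector
$$M\sum_{i\in G}\varepsilon_ie_i=\int_0^1(P_Gy-P_{G_s}y)\,ds$$
has norm at most $2K\|y\|$. Every subset of $G$ is greedy for this vector, so changing its signs multiplies its norm by at most $2K$. □

One factor of $K$ can be saved on a set where the coefficients have nearly constant modulus.

**Lemma 2.2** *Let $q=1+1/(4K)$ and $\tau>0$. If $D\subset G$ and $\tau\le|y_i|\le q\tau$ on $D$, then $\tau\Phi(D)\le4K\|y\|$.*

*Proof* Suppose $D\ne\emptyset$. First increasing $\tau$ and then enlarging $D$, we may assume that $\tau=\min_D|y_i|$ and $D=\{i\in G:\tau\le|y_i|\le q\tau\}$. Let $H=\{i\in G:|y_i|>q\tau\}$. Then $|y_i|\le\tau$ outside $H\cup D$. The vector
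$$y'=y-\sum_{i\in D}(|y_i|-\tau)\varepsilon_ie_i$$
satisfies $\|y'\|\le\|y\|+\tau\Phi(D)/(4K)$. For any partition $D=D_1\cup D_2$, both $H\cup D_1$ and $H\cup D_2$ are greedy for $y'$ and contained in $G$. Subtracting the corresponding projections gives
$$\tau\Big\|\sum_{i\in D_1}\varepsilon_ie_i-\sum_{i\in D_2}\varepsilon_ie_i\Big\|\le2K\|y'\|\le2K\|y\|+\frac{\tau\Phi(D)}2.$$
The maximum of the left side over all partitions is $\tau\Phi(D)$. □

**Lemma 2.3** *Suppose $\emptyset\ne D\subset G$ and $|y_i|\ge M>0$ on $D$. Then there are $\lambda\ge1$ and a nonempty $D'\subset D$ such that*
$$|D|\le5K\lambda|D'|\qquad\text{and}\qquad\lambda M\Phi(D')\le4K\|y\|.$$

*Proof* Partition $D$ into the sets $D_j=\{i\in D:q^jM\le|y_i|<q^{j+1}M\}$, $j\ge0$. Since $\sum_jq^{-j}=4K+1\le5K$, some $j$ satisfies $|D_j|\ge q^{-j}|D|/(5K)$. Take $D'=D_j$ and $\lambda=q^j$, and apply Lemma 2.2. □

**Lemma 2.4** *Suppose $\mathbf g(2n)\le K$. Let $D,E$ be disjoint sets with $|D|=|E|\le n$, and let $y\in X$ satisfy $|y_i|\ge M$ on $D$. Then $M\Phi(E)\le\Lambda(n,K)\|y\|$.*

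*Proof* Assume $M>0$ and $D\neq\emptyset$. We may replace $D$ by the positions of the $|D|$ largest values of $|y_i|$ outside $E$. Then
$$G=D\cup\{i\in E:|y_i|>\min_{j\in D}|y_j|\}$$
is greedy for $y$, and $|G|\le2n$. Lemma 2.1 and (2.2) give $M\Phi(E)\le8K^2\boldsymbol\mu_d(n)\|y\|$.

Next take $\lambda$ and $D'$ from Lemma 2.3. Split $E$ into at most $\lceil5\lambda\rceil\le6\lambda$ sets, each of size at most $\lceil K\rceil|D'|$. Then
$$M\Phi(E)\le6\lambda M\,\mathbf d(n,K)\Phi(D')\le24K\mathbf d(n,K)\|y\|.\qquad\square$$

## 3 The Lebesgue constant

We begin with an estimate for an individual basis.

**Theorem 3.1** *If $\mathbf g(2n)\le K$, and in particular if the basis is $K$-quasi-greedy, then*
$$\mathbf L(n,t)\le1+2\mathbf k(n)+t^{-1}\min\{8K^2\boldsymbol\mu_d(n),\ 24K\mathbf d(n,K)\}.$$

For the worst-case problem, fix nondecreasing concave functions $\psi,\varphi$ on $[0,\infty)$ with
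$$\psi(0)=\varphi(0)=0,\qquad\psi(1)=\varphi(1)=1,\qquad\psi\le\varphi\ \text{ on }[1,\infty).$$
Any such function $f$ is subadditive and satisfies $f(\lambda s)\le\lambda f(s)$ for $\lambda\ge1$. Let $\mathcal B(K,\psi,\varphi)$ be the class of $K$-quasi-greedy bases, in all Banach spaces, such that
$$\psi(|A|)\le\|\mathbf 1_A\|\le3\varphi(|A|)\qquad\text{for every finite }A.$$
Define
$$\omega(m)=\psi(1+m/K),\qquad\chi(m)=\min\{\varphi(m),K\omega(m)\},\qquad w_m=\chi(m)-\chi(m-1),$$
and
$$\Gamma(n)=K\sum_{m=1}^n\frac{w_m}{\omega(m)},\qquad\Theta(n)=K\max_{1\le m\le n}\frac{\varphi(m)}{\omega(m)}.$$
The function $\chi$ is concave and nondecreasing with $\chi(0)=0$, so $1=w_1\ge w_2\ge\dots\ge0$. Also $1\le\omega(m)\le\omega(m+1)\le2\omega(m)$ for $m\ge0$, and $\Theta(n)\ge K/2$.

**Theorem 3.2** *Let $K\ge130$. For all $n\in\mathbb N$ and $t\in(0,1]$,*
$$\sup_{\mathcal B(K,\psi,\varphi)}\mathbf L(n,t)\sim\Gamma(n)+t^{-1}\Theta(n).$$
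*A single normalized Schauder basis in the class satisfies the lower estimate for all $n$ and $t$. The upper estimate holds for every $K\ge1$.*

The threshold $130$ has not been optimized. We prove the upper estimates first.

*Proof (Theorem 3.1)* Let $A$ be $t$-greedy for $x$, and let $z$ be supported on $B$, where $|A|=|B|=n$. Put
$$y=x-z,\qquad M=\max_{i\notin A}|x_i|,\qquad D=A\setminus B,\qquad E=B\setminus A.\tag{3.1}$$
Then $|D|=|E|\le n$, and $|y_i|=|x_i|\ge tM$ on $D$. The standard decomposition $x-P_Ax=y-P_{A\cup B}y+P_Ex$ gives
$$\|x-P_Ax\|\le(1+2\mathbf k(n))\|y\|+M\Phi(E).\tag{3.2}$$
Apply Lemma 2.4 with $tM$ in place of $M$, and take the infimum over $z$. □

**Lemma 3.3** *Let $K\ge1$, and consider a basis in $\mathcal B(K,\psi,\varphi)$.*

1. *If $y$ has at least $m\ge1$ coefficients of modulus at least $M>0$, then $M\omega(m)\le24K\|y\|$. If moreover $|E|\le m\le n$, then $M\Phi(E)\le144\,\Theta(n)\|y\|$.*
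2. *$\mathbf k(n)\prec\Gamma(n)+\Theta(n)$.*

*Proof* (1) Apply Lemma 2.3 to a greedy set $D=G$ of size $m$. Since $1+m/K\le6\lambda|D'|$,
$$M\omega(m)\le6\lambda M\psi(|D'|)\le6\lambda M\Phi(D')\le24K\|y\|.$$
The second assertion follows because $\Phi(E)\le6\varphi(m)$, by (2.1).

(2) Let $\|y\|=1$ and $|A|\le n$. By (1), $|y_i|\le24K$ for all $i$. For integers $s\ge1$ put
$$M_s=24K2^{-s},\qquad A_s=\{i\in A:M_s<|y_i|\le2M_s\},\qquad n_s=|\{1\le m\le n:\omega(m)<2^s\}|.$$
Then $P_Ay=\sum_sP_{A_s}y$, and $|A_s|\le n_s$ by (1). Using (2.1), and Lemma 2.1 for the set $\{i:|y_i|>M_s\}$, we get
$$\|P_{A_s}y\|\le2M_s\Phi(A_s)\le\min\{12M_s\varphi(n_s),8K^2\}\prec K2^{-s}\min\{\varphi(n_s),K2^s\}.$$
If $n_s<n$, then $2^s\le\omega(n_s+1)\le2\omega(n_s)$, so the last minimum is at most $2\chi(n_s)$. These indices are controlled by
$$K\sum_s2^{-s}\chi(n_s)=K\sum_{m=1}^nw_m\sum_{s:\,2^s>\omega(m)}2^{-s}\le2\Gamma(n).$$
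The remaining indices satisfy $2^s>\omega(n)$. They are controlled by
$$K\varphi(n)\sum_{s:\,2^s>\omega(n)}2^{-s}\le2\Theta(n).\qquad\square$$

*Proof (The upper estimate in Theorem 3.2)* In the notation (3.1), Lemma 3.3(1) gives
$$M\max\{\Phi(D),\Phi(E)\}\le144\,t^{-1}\Theta(n)\|y\|.\tag{3.3}$$
Insert this and Lemma 3.3(2) into (3.2). □

The lower estimate rests on a converse to Lemma 2.2. Given a positive vector $u$ whose thin layers have norm $\prec K$, we shall place $(u,-u)$ in the unit ball while keeping the quasi-greedy constant $\prec K$.

Fix an integer $\kappa\ge2$ and a finite or countable set $\Omega$. Let $N$ be a lattice norm on $c_{00}(\Omega)$ for which the unit vectors have norm $1$. Write $v1_I$ for the restriction of $v$ to $I$. For $\tau\ge0$, let $S_\tau v$ be the restriction of $v$ to
$$T(v,\tau)=\big\{m:\big||v_m|-\tau\big|<|v_m|/\kappa\big\}.$$

**Lemma 3.4** *Let $u$ be strictly positive on a finite set $J\subset\Omega$ and zero elsewhere. Suppose that all ratios $u_m/u_{m'}$, for $m,m'\in J$, are integer powers of $2^{1/\kappa}$, and that $N(u1_{\{u=c\}})\le\beta$ for every $c>0$. On vectors supported on $J$, consider the norm*
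$$\rho_u(v)=\min_a\Big\{|a|+\kappa\max_{m\in J}\Big|\frac{v_m}{u_m}-a\Big|\Big\}.$$
*Then $\rho_u(u)\le1$, and for all $m$, $I$ and $\tau$,*
$$|v_m|\le u_m\rho_u(v),\qquad\rho_u(v1_I)\le\kappa\rho_u(v),\qquad N(S_\tau v)\le16\beta\rho_u(v).$$

*Proof* Taking $a=1$ shows that $\rho_u(u)\le1$. Normalize $v$ so that $\rho_u(v)=|a|+\kappa b=1$, where $b=\max_J|v_m/u_m-a|$. Then $|v_m|/u_m\le|a|+b\le1$. This is the first inequality. The second follows by using the scalar $0$ in the definition of $\rho_u(v1_I)$.

For the third, suppose $T=T(v,\tau)$ is nonempty. For $m\in T$ we have $|v_m|<2\tau$, since $\kappa\ge2$, and
$$\Big|\frac\tau{u_m}-|a|\Big|\le\frac{\big|\tau-|v_m|\big|}{u_m}+b\le\frac2\kappa.$$
Let $z_1<\dots<z_r$ be the distinct values of $\tau/u_m$ on $T$. Then $z_r\le2$ and $z_r-z_1\le4/\kappa$. Moreover,
$$z_{j+1}-z_j\ge(2^{1/\kappa}-1)z_j\ge\frac{\ln2}\kappa z_j.$$
Summing gives $\sum_jz_j\le2+4/\ln2<8$. On $T\cap\{u=\tau/z_j\}$ we have $|v_m|\le2z_ju_m$. Hence $N(S_\tau v)\le2\beta\sum_jz_j\le16\beta$. □

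We now work on two copies of $\Omega$. For $v\in c_{00}(\Omega)$ and a pair $h=(h^+,h^-)$, put
$$\tilde v=(v,-v),\qquad\tilde N(h)=N(|h^+|+|h^-|).$$

**Lemma 3.5** *Let $\rho$ be a norm on $c_{00}(\Omega)$ such that*
$$\rho(v1_I)\le\kappa\rho(v),\qquad N(S_\tau v)\le32\kappa\rho(v)\tag{3.4}$$
*for all $v$, $I$ and $\tau$. On finitely supported pairs define the seminorm*
$$\|x\|_0=\inf\{\rho(v)+\tilde N(h):x=\tilde v+h\}.$$
*Then:*

1. *$\|\tilde v\|_0\le\rho(v)$, and $\|x\|_0=N(x^++x^-)$ whenever $x^+,x^-\ge0$.*
2. *$\|P_Gx\|_0\le65\kappa\|x\|_0$ whenever $G$ is greedy for $x$.*

*Proof* (1) The first claim is immediate. If $x=\tilde v+h$, then $x^++x^-=h^++h^-$. Thus $N(x^++x^-)\le\|x\|_0\le\tilde N(x)$, which proves the second.

(2) Choose $\tau\ge0$ with $|x_i|\ge\tau$ on $G$ and $|x_i|\le\tau$ off $G$. Given $x=\tilde v+h$, let $I=\{m:|v_m|>\tau\}$, and let $\tilde I$ consist of both copies of $I$. Then
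$$P_Gx=\widetilde{v1_I}+h',\qquad h'=P_Gh+(P_G-P_{\tilde I})\tilde v.$$
If $i$ belongs to exactly one of $G$ and $\tilde I$, then $\tau$ lies between $|x_i|$ and $|\tilde v_i|$. Therefore $\big||\tilde v_i|-\tau\big|\le|h_i|$. Consequently, either $i$ is a copy of a point of $T(v,\tau)$, or $|\tilde v_i|\le\kappa|h_i|$. It follows that
$$\tilde N(h')\le(1+\kappa)\tilde N(h)+2N(S_\tau v).$$
By (3.4), $\|P_Gx\|_0\le65\kappa\rho(v)+(1+\kappa)\tilde N(h)$. Take the infimum over all decompositions. □

**Lemma 3.6** *For $K\ge130$, the class $\mathcal B(K,\psi,\varphi)$ contains a normalized Schauder basis with the following properties, for all $n$ and $t$.*

1. *$\mathbf k_c(n)\succ\Gamma(n)$.*
2. *There are a vector $x$ and a $t$-greedy set $A$ for $x$, with $|A|=n$, such that $0<\sigma_n(x)\le\hat\sigma_n(x)\le1$ and $\|x-z\|\succ t^{-1}\Theta(n)$ for every $z$ supported on $A$.*

*Proof* *The vectors $u^{(r)}$.* Let $\kappa=\lfloor K/65\rfloor$, so that $\kappa\ge2$ and $\kappa\sim K$. For $m\in\mathbb N$, define the integer $s(m)$ by $2^{s(m)-1}\le\omega(m)<2^{s(m)}$. Let $j(m)\in\{0,\dots,\kappa-1\}$ be the residue of $m$ modulo $\kappa$. Put $u_m=\kappa^2K^{-1}2^{-s(m)-j(m)/\kappa}$. Then
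$$\frac{\kappa^2}{4K\omega(m)}\le u_m\le\frac{\kappa^2}{K\omega(m)}\le\kappa,\qquad\text{so}\qquad u_m\sim\frac K{\omega(m)}.\tag{3.5}$$
Let $\Omega$ be the union of the rows $\Omega_r=\{(r,m):1\le m\le r\}$, $r\in\mathbb N$, ordered lexicographically. Let $u^{(r)}$ be the copy of $(u_1,\dots,u_r)$ on $\Omega_r$.

We use the Lorentz norm $N_\psi(f)=\sum_m(\psi(m)-\psi(m-1))f_m^*$, where $f^*$ is the nonincreasing rearrangement of $|f|$, and the analogous norm $N_\varphi$. Set
$$N(f)=\max\Big\{N_\psi(f),\ \sup_r\sum_{m=1}^rw_m|f(r,m)|\Big\}.$$
This is a lattice norm in which the unit vectors have norm $1$. Since $(w_m)$ is nonincreasing and $\chi\le\varphi$, we have $N(1_I)\le\varphi(|I|)$.

Let $I\subset[1,r]$ be a nonempty level set of $(u_1,\dots,u_r)$, and let $m=\max I$. The elements of $I$ are congruent modulo $\kappa$. Hence $|I|\le1+m/\kappa$, and $\psi(|I|)\le K\omega(m)/\kappa$. For each $i\in I$ except the smallest, $w_i$ is at most the average of $w$ over $(i-\kappa,i]$. These intervals are disjoint and lie in $[1,m]$, so
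$$\sum_{i\in I}w_i\le1+\frac{\chi(m)}\kappa\le\frac{2K\omega(m)}\kappa.$$
By (3.5), each $u^{(r)}$ satisfies the hypotheses of Lemma 3.4 with $\beta=2\kappa$. Consequently, the norm
$$\rho(v)=\sum_r\rho_{u^{(r)}}(v1_{\Omega_r})$$
satisfies (3.4), and $\|v\|_\infty\le\kappa\rho(v)$.

*The basis.* With $\|\cdot\|_0$ as in Lemma 3.5, define
$$\|(x^0,x^+,x^-)\|=N_\varphi(x^0)+\|(x^+,x^-)\|_0$$
on $c_{00}(\mathbb N)\oplus c_{00}(\Omega)\oplus c_{00}(\Omega)$. Every coordinate of $x$ has modulus at most $\kappa\|x\|$, so this is a norm. Let $X$ be the completion. Let $e_{3i-2},e_{3i-1},e_{3i}$ be the $i$-th unit vectors of the three summands.

An initial segment of $\tilde v$ consists of a vector $\widetilde{v1_I}$ and at most one further coordinate. Its norm is therefore at most $2\kappa\rho(v)$. Thus the partial sum projections have norm at most $2\kappa$, and $(e_i)$ is a Schauder basis.

By Lemma 3.5(2), $\|P_Gx\|\le K\|x\|$ whenever $x$ is finitely supported and $G$ is greedy for $x$. This extends to all $x\in X$, because $G$ remains greedy for $P_{[1,r]}x$ once $r\ge\max G$.

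If $A$ has components $A^0,A^+,A^-$, then Lemma 3.5(1) gives
$$\|\mathbf 1_A\|=\varphi(|A^0|)+N(1_{A^+}+1_{A^-}).$$
In particular, the basis is normalized. This expression is at most $3\varphi(|A|)$, and it is at least
$$\psi(|A^0|)+\psi(|A^+\cup A^-|)+\psi(|A^+\cap A^-|)\ge\psi(|A|).$$
So the basis belongs to $\mathcal B(K,\psi,\varphi)$.

*Property (1).* The vectors $y^{(r)}=(0,u^{(r)},-u^{(r)})$ have norm at most $1$. Deleting $n$ coordinates of $y^{(n)}$ leaves $(0,u^{(n)},0)$, whose norm is
$$N(u^{(n)})\ge\sum_{m=1}^nw_mu_m\succ\Gamma(n).$$

*Property (2).* Let $m\le n$ attain the maximum defining $\Theta(n)$. Put $k=\lceil m/3\rceil$ and $E=\{1,4,\dots,3k-2\}\subset[1,n]$. Choose $r\ge n$ so large that $y=y^{(r)}$ is supported in $(n,\infty)$. Let $G$ be a greedy set for $y$ of size $k$, and let $M=\min_G|y_i|$. By (3.5), $M\ge\min_{i\le k}u_i\succ K/\omega(m)$. Set
$$x=t^{-1}M\mathbf 1_{[1,n]}+y,\qquad A=G\cup([1,n]\setminus E).$$
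The coefficients of $x$ have modulus at least $M$ on $A$, and at most $M/t$ elsewhere. Thus $A$ is $t$-greedy, and $|A|=n$. We have $\hat\sigma_n(x)=\|y\|\le1$. Also $\sigma_n(x)>0$, since $x$ has more than $n$ nonzero coefficients.

If $z$ is supported on $A$, then $x-z$ has coefficients $M/t$ on $E$, and $E$ lies in the first summand. Therefore
$$\|x-z\|\ge t^{-1}M\varphi(k)\ge\frac{M\varphi(m)}{3t}\succ t^{-1}\Theta(n).\qquad\square$$

*Proof (The lower estimate in Theorem 3.2)* Every basis satisfies $\mathbf L(n,t)\ge\mathbf k_c(n)$; see [11, Proposition 3.3] or [10, Lemma 3.3]. For the basis of Lemma 3.6, part (1) thus gives $\mathbf L(n,t)\succ\Gamma(n)$. Part (2), with $z=P_Ax$, gives $\mathbf L(n,t)\succ t^{-1}\Theta(n)$. □

**Corollary 3.7** *Let $\psi(s)=\varphi(s)=s^{1/p}$, where $1\le p<\infty$. For $n\ge K\ge130$ we have $\Theta(n)\sim K^{1+1/p}$, and*
$$\sup_{\mathcal B(K,\psi,\varphi)}\mathbf L(n,t)\sim K^{1+1/p}\Big(\frac1t+\frac1p\log\frac nK\Big).$$

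*Proof* Here $\chi=\varphi$ and $\Theta(n)=K(nK/(n+K))^{1/p}$. For $m\le K$ we have $\omega(m)\sim1$, and the corresponding $w_m$ add up to $\lfloor K\rfloor^{1/p}$. For $m>K$ we have $w_m/\omega(m)\sim K^{1/p}/(pm)$. Hence $\Gamma(n)\sim K^{1+1/p}(1+p^{-1}\log(n/K))$. □

The square in Theorem 3.1, and in [6, Corollary 1.7], cannot be lowered even by enlarging the coefficient of $\mathbf k(n)$.

**Corollary 3.8** *Let $K\ge130$. Suppose $C_1,C_2\ge0$ are such that $\mathbf L(n,1)\le C_1\mathbf k(n)+C_2\boldsymbol\mu(n)$ for every $n$ and every normalized $K$-quasi-greedy Schauder basis. Then $C_2\succ K^2$.*

*Proof* Every normalized $K$-quasi-greedy basis satisfies the familiar logarithmic bound (cf. [8,11])
$$\mathbf k(n)\le1+8K^2\lceil\log_2(Kn)\rceil.$$
Indeed, let $\|y\|=1$ and $|A|\le n$. Then $|y_i|\le K$ for all $i$. By Lemma 2.1, each dyadic layer of coefficients contributes at most $8K^2$ to $\|P_Ay\|$. The coefficients of modulus at most $1/n$ together contribute at most $1$.

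For $R\in\mathbb N$, take $\varphi(s)=s$, $\psi(s)=\min\{s,1+(s-1)/R\}$ and $n=\lceil K\rceil R$. The basis of Lemma 3.6 has $\boldsymbol\mu(n)\le3R$. Since $\omega(n)\le3$, we have $\Theta(n)\ge K^2R/3$. Thus
$$K^2R\prec C_1\big(1+8K^2\lceil\log_2(Kn)\rceil\big)+3RC_2.$$
Divide by $R$ and let $R\to\infty$. □

## 4 The Chebyshevian Lebesgue constant

**Theorem 4.1** *If $\mathbf g(2n)\le K$, then*
$$\mathbf L_{\rm ch}(n,t)\le1+K+2t^{-1}\Lambda(n,K)\le18\,t^{-1}K^2\boldsymbol\mu_d(n).$$
*Moreover, for $K\ge130$ and $\psi,\varphi$ as in Sect. 3,*
$$\sup_{\mathcal B(K,\psi,\varphi)}\mathbf L_{\rm ch}(n,t)\sim t^{-1}\Theta(n).$$

*Proof* We use the truncation argument of [8], in the notation (3.1). If $M=0$, then $x=P_Ax$. Otherwise let $f=\mathbf F_M(y)$. Since $\{i:|y_i|>M\}\subset A\cup B$, Lemma 2.1 gives $\|f\|\le(1+K)\|y\|$.

The vector $f+P_E(x-f)$ has the same coefficients as $x$ outside $A$, and $|x_i-f_i|\le2M$ on $E$. Hence
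$$\min_{\operatorname{supp}z'\subset A}\|x-z'\|\le(1+K)\|y\|+2M\Phi(E).$$
Lemma 2.4 gives the first assertion, since $\boldsymbol\mu_d(n)\ge1$. For the second, the upper estimate follows from (3.3) and $\Theta(n)\ge K/2$. The lower estimate is Lemma 3.6(2). □

The quadratic dependence is also sharp along a single basis which is not quasi-greedy.

**Proposition 4.2** *There is a Schauder basis with $\|\mathbf 1_A\|=|A|$ for every finite $A$, such that*
$$\mathbf g(n)\sim\log(en)\qquad\text{and}\qquad\mathbf L_{\rm ch}(n,t)\sim t^{-1}\log^2(en)$$
*for all $n$ and $t$.*

*Proof* For each integer $\kappa\ge2$, let $\Omega$ consist of $2^\kappa$ consecutive rows of length $\kappa$, and let $N$ be the $\ell_1$ norm. Put $\beta=\kappa2^{-\kappa}$, and place $u=(\beta2^{-j/\kappa})_{j=0}^{\kappa-1}$ on each row. Let $\rho(v)$ be the maximum of $\rho_u$ over the rows of $v$. By Lemma 3.4, $\rho$ satisfies (3.4) and $\|v\|_\infty\le\beta\rho(v)$.

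Let $X_\kappa$ be the space given by Lemma 3.5, with the two copies of each point listed consecutively. Let $X$ be the $\ell_1$-sum of the $X_\kappa$. Then $\|\mathbf 1_A\|=|A|$. Deleting whole rows does not increase $\rho$, and any part of one row of $\tilde v$ has $\ell_1$ norm at most $2\kappa\beta\rho(v)\le3\rho(v)$. So the unit vectors form a Schauder basis with constant at most $4$.

If $G$ is greedy for $x\in X_\kappa$ and $|G|\le n$, then
$$\|P_Gx\|\le\min\big\{65\kappa,\ \max\{1,n\beta\}\big\}\|x\|.$$
The second bound comes from estimating the $\ell_1$ norm of $P_G(\tilde v+h)$. Since $n\beta>1$ implies $\kappa\prec\log(en)$, we obtain $\mathbf g(n)\prec\log(en)$.

For $n\ge8$, take the largest $\kappa$ with $k:=\kappa2^\kappa\le n$. Then $\kappa\sim\log(en)$. Let $y=\tilde v\in X_\kappa$, where $v=u$ on every row, so that $\|y\|\le1$. Let $G$ be greedy for $y$ with $|G|=k$, and put $M=\min_G|y_i|\ge\beta/2$. Choose sets $E$ and $F$, of sizes $k$ and $n-k$, in two distinct summands other than $X_\kappa$.

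The set $G\cup F$ is $t$-greedy for $x=y+t^{-1}M\mathbf 1_{E\cup F}$, and $\sigma_n(x)\le1$. For every $z$ supported on $G\cup F$,
$$\|x-z\|\ge t^{-1}Mk\ge\frac{\kappa^2}{2t}.$$
For $n<8$, use the same argument with $y$ a basis vector and $k=M=1$. Together with Theorem 4.1, this gives
$$t^{-1}\log^2(en)\prec\mathbf L_{\rm ch}(n,t)\prec t^{-1}\mathbf g(2n)^2\prec t^{-1}\log^2(en).$$
Since $\mathbf g$ is nondecreasing and at least $1$, both equivalences follow. □

## 5 The residual Lebesgue constant

**Theorem 5.1** *Every $K$-quasi-greedy basis satisfies*
$$\mathbf L_{\rm re}(n,t)\le1+K+4t^{-1}K^2(1+2\mathbf c(n)).$$
*Moreover, for $K\ge130$ and $\psi,\varphi$ as in Sect. 3,*
$$\sup_{\mathcal B(K,\psi,\varphi)}\mathbf L_{\rm re}(n,t)\sim t^{-1}\Theta(n).$$

*Proof* Use (3.1) with $B=[1,n]$ and $z=P_Bx$, so that $\|y\|=\hat\sigma_n(x)$. We may assume $M>0$. The set $H=\{i:|y_i|>M\}$ is greedy for $y$ and contained in $D$. From
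$$x-P_Ax=(y-P_Hy)-P_{D\setminus H}y+P_Ex$$
we obtain
$$\|x-P_Ax\|\le(1+K)\|y\|+M\Phi(D)+M\Phi(E).\tag{5.1}$$
Lemma 2.1, applied to $\{i:|y_i|\ge tM\}\supset D$, gives $M\Phi(D)\le4t^{-1}K^2\|y\|$. The sets $E\subset[1,n]$ and $D\subset(n,\infty)$ have equal size, so (2.1) gives $\Phi(E)\le2\mathbf c(n)\Phi(D)$. This proves the first assertion.

For the second, the upper estimate follows from (5.1), (3.3) and $\Theta(n)\ge K/2$. The lower estimate is again Lemma 3.6(2). □

## Appendix: The complex case

The results hold over $\mathbb C$, with larger numerical constants in the upper estimates. Define $\Phi$ using complex $b_i$. Separating real and imaginary parts shows that, for any unimodular $\varepsilon_i$,
$$\Phi(A)\le2\max_{\eta_i=\pm1}\Big\|\sum_{i\in A}\eta_i\varepsilon_ie_i\Big\|.$$
Thus (2.1) and (2.2) hold with $4$ in place of $2$, and Lemma 2.1(1) holds with $8K^2$. In Lemma 2.2 take $q=1+1/(8K)$. Its proof then gives
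$$\tau\Phi(D)\le4K\|y'\|\le4K\|y\|+\tfrac12\tau\Phi(D),$$
so $\tau\Phi(D)\le8K\|y\|$. Lemma 2.3 follows with $9K$ and $8K$ in place of $5K$ and $4K$. The remaining upper estimates depend on the scalar field only through these facts. Lemmas 3.4–3.6 and the construction in Proposition 4.2 are unchanged when $a$, $v$ and $h$ are complex.
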